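# Two Dimensions Suffice for Contextual Relations: Sinkhorn Attention and Bell Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer block ending in Sinkhorn normalization can approximate every continuous rule that assigns a coupling to a pair of texts. In the known construction, the dimension of the queries and keys grows without bound with the target and the accuracy. We prove that on long texts **dimension two suffices and dimension one does not**. For softmax attention and conditional relations, dimension one suffices. For Lipschitz coupling rules, the length required is exponential in a power of the inverse accuracy, and exponential length is necessary. If tokens may be repeated, the same head dimensions give universality over all probability measures.

The proofs identify coupling rules with the no-signalling correlations of Bell experiments. We show that optimal assignment in the plane approximates every such correlation, and we prove a Bell-type inequality for Sinkhorn plans on the line. The same viewpoint characterizes linear-time doubly stochastic attention through a fixed pivot: with unlimited pivots and head dimension, it approximates exactly the rules that have a local hidden variable model.

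## 1 Introduction

An attention head relates two texts through inner products of queries and keys. The dimension of these vectors, the *head dimension*, bounds the rank of the score matrix. It is commonly regarded as a bottleneck that tightens as texts get longer, because the matrix grows while its rank stays fixed.

Fraiman (2026) gave a framework in which this can be examined independently of the length. Texts are probability measures, and a *coupling system* continuously assigns a coupling to each pair of texts. Two Transformer encoders followed by Sinkhorn normalization approximate every coupling system in Wasserstein distance. With softmax they approximate every *conditional system*. The proofs expand an arbitrary score function as a sum of products and spend one head coordinate on each term, so they give no bound on the head dimension.

We determine the head dimension that is needed on long texts.

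| Final layer | Target | Least universal head dimension |
|---|---|---|
| Softmax | conditional systems | **1** |
| Sinkhorn | coupling systems | **2** |
| Fixed pivot, or slices with fixed weights | coupling systems | none |

Thus a single block with planar queries and keys approximates a given coupling system on all sufficiently long texts. Length turns out to be a resource that can replace rank.

The key observation is that a coupling system describes a Bell experiment. One party receives the first text and outputs one of its tokens, and the other party does the same with the second text. The marginal constraints say that neither output law depends on the other party's input. This is the *no-signalling* condition. The two encoders never communicate, so all the correlation must come from the final layer. A pivot supplies only shared randomness. Sinkhorn normalization on the line supplies more, but still obeys a Bell-type inequality. In the plane it supplies every no-signalling correlation.

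Section 3 poses the question and Section 4 gives the definitions. Section 5 states the results and Section 6 explains the main proof. The appendices contain complete proofs.

## 2 Related Work

**Expressivity and head dimension.** Yun et al. (2020) and Furuya et al. (2025) prove universality for vector-valued maps, the latter with a token width independent of length and accuracy. There the output passes through MLPs. In the setting of Fraiman (2026), which is the closest work, the output is the attention itself, and nothing after the normalization can repair a low-rank score. Bhojanapalli et al. (2020) and Amsel et al. (2024) establish limitations of low-rank heads at a given length. Likhosherstov et al. (2021) approximate sparse attention matrices in dimension logarithmic in the length. We know of no earlier universality theorem for relations at a fixed head dimension.

**Optimal transport in attention.** Sinkhorn attention was introduced by Sander et al. (2022). Cheaper doubly stochastic layers sort along slices (Shahbazi et al., 2025a) or transport both texts to a learned pivot measure (Shahbazi et al., 2025b). Li and Anantharam (2019) study the loss in transport cost when many measures must be coupled on one probability space. That constraint is the one we call locality.

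**Nonlocal correlations.** We use the inequality of Clauser et al. (1969), the box of Popescu and Rohrlich (1994), and Fine's (1982) description of locality by joint distributions. Van Dam (2013) showed that Popescu–Rohrlich boxes can produce two bits whose parity is any function of the inputs. Forster and Wolf (2011) showed that such binary boxes approximate every finite bipartite no-signalling correlation. We follow their plan of reducing correlations to permutations and permutations to binary boxes. Their bound for permutations of $N$ symbols uses exponentially many binary boxes, while the card-shuffling protocol below uses $O(N^2\log(2/\delta))$ for error $\delta$. The main new step is to realize an entire adaptive protocol as one planar assignment problem.

## 3 Problem Statement

A block reads two texts with separate encoders, forms inner products in $\mathbb R^r$, and normalizes them. We call the head dimension $r$ *universal on long texts* if, for all finite vocabularies, every target system and every accuracy, one block of head dimension $r$ reaches that accuracy on all pairs of sufficiently long texts. Our question is:

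*Is any fixed head dimension universal on long texts, and if so, which is the smallest?*

The coupling case is the harder one. A softmax head may ignore most keys, so a long key text can store an answer to every possible query. A Sinkhorn head must use all of the key mass, whatever the other text is.

## 4 Measure-Theoretic Framework

Let $X\subset\mathbb R^d$ and $Y\subset\mathbb R^{d'}$ be compact. We give $X\times Y$ the metric $|x-x'|+|y-y'|$ and put $D=1+\operatorname{diam}(X\times Y)$. We write $\Pi(\mu,\nu)$ for the set of couplings and $W_p$ for the Wasserstein distance. With $\|\pi-\pi'\|_{TV}=\sup_A|\pi(A)-\pi'(A)|$,
$$W_1\le D\|\cdot\|_{TV},\qquad W_1\le W_p\le D^{1-1/p}W_1^{1/p}.$$
All proofs can therefore be carried out for $W_1$.

### 4.1 Texts and Encoders

For a finite vocabulary $V$ of word embeddings, the token space is $V\times[0,1]$. A *text of length $n$* is a measure $\frac1n\sum_{i=1}^n\delta_{(v_i,i/n)}$ with $v_i\in V$.

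An encoder is a composition of softmax self-attention layers and tokenwise MLPs. It defines a continuous map $\mathcal P(X)\times X\to\mathbb R^r$. We use the following converse.

**Theorem 4.1** (Furuya et al., 2025, Theorem 1). *Every continuous map $\mathcal P(X)\times X\to\mathbb R^r$ is a uniform limit of encoders with token width at most $d+3r$ and at most $r$ heads per layer, each with scalar queries and keys.*

### 4.2 Systems and Blocks

These definitions are those of Fraiman (2026). A *coupling system* is a continuous map $F:\mathcal P(X)\times\mathcal P(Y)\to\mathcal P(X\times Y)$ with $F(\mu,\nu)\in\Pi(\mu,\nu)$. For a *conditional system*, which we identify with its joint law, $F(\mu,\nu)$ need only have first marginal $\mu$ and be supported in $X\times\operatorname{supp}\nu$. Lipschitz continuity refers to $W_1$. We write $\omega_F(t)$ for the largest $W_1$-change in $F$ when each argument moves by at most $t$. By compactness, $\omega_F(t)\to0$ as $t\to0$.

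Encoders $Q,K$ with values in $\mathbb R^r$ define the affinity $\alpha(x,y)=\langle Q(\mu,x),K(\nu,y)\rangle$.

- The *Conditional Block* outputs the measure with density $e^{\alpha(x,y)}/\int e^{\alpha(x,y')}d\nu(y')$ with respect to $\mu\otimes\nu$.
- The *Coupling Block* outputs the Sinkhorn plan. This is the unique element of $\Pi(\mu,\nu)$ with a density $u(x)e^{\alpha(x,y)}v(y)$, where $\log u$ and $\log v$ are bounded. It maximizes $\int\alpha\,d\pi-\mathrm{KL}(\pi\|\mu\otimes\nu)$ over $\Pi(\mu,\nu)$.

We also consider the layer of Shahbazi et al. (2025b). A *Pivot Block* has finitely many fixed points $z_l\in\mathbb R^r$ with a fixed probability vector $w$. It computes the Sinkhorn plan $\pi_\mu\in\Pi(\mu,w)$ for the affinity $\langle Q(\mu,x),z_l\rangle$, computes $\pi'_\nu$ likewise from $K$, and outputs
$$\sum_l w_l\,\pi_\mu(\cdot\mid l)\otimes\pi'_\nu(\cdot\mid l).$$

### 4.3 Local and Nonlocal Systems

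**Definition 4.2.** A rule $F$ is *local* if, for all finite families $(\mu_a)$ and $(\nu_b)$, there are random variables $(\mathsf x_a)$ and $(\mathsf y_b)$ on one probability space with $(\mathsf x_a,\mathsf y_b)\sim F(\mu_a,\nu_b)$ for all $a,b$.

Here is our basic nonlocal example. Take $V=\{0,1\}\times\{\pm1\}$ on both sides, so that a token $x$ has a *setting* $e(x)\in\{0,1\}$ and a *sign* $\xi(x)$. Put $\phi_\mu=(\xi-\int\xi\,d\mu)/(1+|\int\xi\,d\mu|)$ and
$$F_{\rm PR}(\mu,\nu)=\Big[1+\Big(1-2\int e\,d\mu\int e\,d\nu\Big)\phi_\mu(x)\phi_\nu(y)\Big]\,\mu\otimes\nu .$$
Since $|\phi_\mu|\le1$ and $\int\phi_\mu\,d\mu=0$, this is a Lipschitz coupling system.

For even $n$ and $a\in\{0,1\}$, let $\mu^n_a$ be the text of length $n$ with constant setting $a$ and alternating signs. Then $F_{\rm PR}(\mu_a^n,\mu_b^n)$ is concentrated on the event
$$\xi(x)\xi(y)=(-1)^{ab}.\tag{1}$$
A plan that violates (1) with probability $t$ is at $W_1$-distance at least $2t$ from it.

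## 5 Main Theorems

In Theorems 5.1–5.3, the token spaces come from finite vocabularies.

**Theorem 5.1 (Universality in head dimension two).** *Let $F$ be a coupling system, $p\ge1$ and $\varepsilon>0$. There are an integer $n_0$ and a Coupling Block $\mathcal T$ of head dimension $2$ such that*
$$W_p\big(\mathcal T(\mu,\nu),F(\mu,\nu)\big)<\varepsilon$$
*for all texts $\mu,\nu$ of lengths at least $n_0$. If $F$ is Lipschitz, one can take $n_0=\exp(\varepsilon^{-O(1)})$ as $\varepsilon\to0$, with constants depending only on the vocabularies, $p$ and the Lipschitz constant.*

The encoders have token width at most $\max(d,d')+6$ and at most two heads per layer. Their depth, MLP sizes and weights depend on $F$ and $\varepsilon$.

**Theorem 5.2 (Head dimension one is not universal).** *Let $\mathcal T$ be a Coupling Block of head dimension $1$, or a fixed convex combination of any number of them. For every even $n$,*
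$$\max_{a,b\in\{0,1\}}W_1\big(\mathcal T(\mu^n_a,\mu^n_b),F_{\rm PR}(\mu^n_a,\mu^n_b)\big)\ge2^{-10}.$$

**Theorem 5.3 (Conditional systems).** *Let $F$ be a conditional system, $p\ge1$ and $\varepsilon>0$. Some Conditional Block of head dimension $1$ is within $\varepsilon$ of $F$ in $W_p$ on all pairs of sufficiently long texts.*

Both restrictions on the input disappear if each token may be presented in several numbered copies. Let $\lambda_n$ be uniform on $\{1/n,2/n,\dots,1\}$.

**Corollary 5.4 (All probability measures).** *Let $X,Y$ be any compact subsets of Euclidean spaces, $F$ a coupling system, $p\ge1$ and $\varepsilon>0$. There are $n$ and a Coupling Block $\mathcal T$ of head dimension $2$ such that, for all $\mu\in\mathcal P(X)$ and $\nu\in\mathcal P(Y)$, the $X\times Y$ marginal of $\mathcal T(\mu\otimes\lambda_n,\nu\otimes\lambda_n)$ is within $\varepsilon$ of $F(\mu,\nu)$ in $W_p$. The same holds for conditional systems with Conditional Blocks of head dimension $1$.*

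For pivots, no head dimension is enough.

**Theorem 5.5 (Pivot attention is exactly local).** *A coupling system is a uniform limit of Pivot Blocks if and only if it is local. For every even $n$, every local rule has $W_1$-error at least $1/2$ against $F_{\rm PR}$ on one of the four pairs $(\mu_a^n,\mu_b^n)$.*

The lower bound also covers attention that sorts along slices and averages with input-independent weights. Such a rule is local, because both sides can use a common random slice and a common random quantile.

Finally, neither hypothesis of Theorem 5.1 can be dropped.

**Proposition 5.6.**

*(a) Let $V=\{0,1\}$. There are $c,C>0$ with the following property. If $\varepsilon$ is small, $n\ge1/\varepsilon$ and $nr\le e^{c/\varepsilon}$, then some $C$-Lipschitz coupling system is not approximated within $\varepsilon$ in $W_1$ on texts of length $n$ by any Coupling Block of head dimension $r$.*

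*(b) If the vocabulary is the cube $[-1,1]^k$, there is a coupling system against which every Coupling or Conditional Block of head dimension $r<k$ has $W_1$-error at least $1/(8k^{3/2})$ on arbitrarily long texts.*

## 6 Proof Sketch and Results Overview

A small example shows what the plane provides. On $\mu_0^n$ use the queries $\beta\xi(x)(1,0)$, and on $\mu_1^n$ use $\beta\xi(x)(0,1)$. On $\mu_b^n$ use the keys $\xi(y)(1,(-1)^b)$. The affinity is $\beta(-1)^{ab}\xi(x)\xi(y)$, so (1) holds with probability tending to one as $\beta\to\infty$.

The general case rests on a statement about optimal transport alone. Let $A,B,I$ be finite sets. Call a family $(\tau_{ab})_{a\in A,b\in B}$ of permutations of $I$ *planar* if there are maps $u_a,v_b:I\to\mathbb R^2$ such that each $\tau_{ab}$ is the unique maximizer of
$$\tau\mapsto\sum_{i\in I}\langle u_a(i),v_b(\tau(i))\rangle .$$
The configuration $u_a$ may not depend on $b$, and $v_b$ may not depend on $a$.

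**Theorem 6.1 (Planar assignment is universal).** *Let $(\sigma_{ab})_{a\in A,b\in B}$ be arbitrary permutations of $[N]$, with $N\ge2$, and let $0<\delta<1$. There are an integer $R$ with*
$$\log R=O\big(N^2\log(2/\delta)\log(|A|\,N!)\big)$$
*and a planar family $(\tau_{ab})$ on $[N]\times[R]$ such that, for every $a,b$, all but a fraction $\delta$ of the points $(i,k)$ are sent into $\{\sigma_{ab}(i)\}\times[R]$.*

*Sketch of Theorems 6.1 and 5.1.* *First*, two interlaced regular polygons have exactly two optimal matchings. Radial perturbations, chosen separately on each side, select between them according to any Boolean function of $(a,b)$.

*Second*, replacing each point by a tiny configuration runs a further assignment problem inside each matched pair. Successive scales thus act as successive rounds of a protocol.

*Third*, each side shuffles a deck of $N$ cards by random transpositions. In each round the selected matching decides whether the two sides make the same move or opposite moves. The decks are soon related by $\sigma_{ab}$, although neither side knows this permutation.

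*Finally*, we discretize $F$ into permutations and let each encoder distribute its tokens over the planar points. Rounding and continuity force some tokens to be misplaced. We bound their effect uniformly as the scores are scaled up. $\square$

Theorem 5.2 does not follow from the classical Bell inequality, because scalar Sinkhorn heads are already nonlocal. Queries $s_a\xi(x)$ and keys $s_b\xi(y)$ give the correlations $E_{ab}=\mathbb E\,\xi(x)\xi(y)=\tanh(s_as_b)$. With $s_0=\beta^2$ and $s_1=1/\beta$, the sum $E_{00}+E_{01}+E_{10}-E_{11}$ tends to $3$. This exceeds both the local bound $2$ and the quantum bound $2\sqrt2$. Appendix D uses total positivity to show that the sum never exceeds $4-2^{-8}$.

## 7 Conclusion and Future Work

On long texts, the head dimension needed for arbitrary contextual relations is one under softmax and two under Sinkhorn normalization. Replacing Sinkhorn normalization by a fixed pivot loses exactly the nonlocal relations.

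The positive results concern representation in Wasserstein distance, which averages over nearby positions and does not control individual attention entries. They use very large scores and the exact Sinkhorn plan. The Bell-type bounds concern two separately encoded texts. It remains to find the sharp exponent in the required length, the sharp constant in Theorem 5.2, and the effect of a fixed budget of Sinkhorn iterations.

## AI Use Statement

This paper, including its proofs, was written by an AI system.

## A Planar Assignments

The family in which every $\tau_{ab}$ is the identity is planar: take all $u_a$ and $v_b$ equal to one injective map. Planarity is also preserved when $a$ and $b$ are replaced by functions of new inputs $a'$ and $b'$, respectively.

**Lemma A.1 (Switch).** *Let $|A|=k\ge2$ and $f:A\times B\to\{0,1\}$. The family $\tau_{ab}(j)=j-f(a,b)$ on $\mathbb Z_{2k}$ is planar.*

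*Proof.* Identify $A$ with $\{0,\dots,k-1\}$ and $\mathbb R^2$ with $\mathbb C$. Let $g^a_j=\mathbf 1_{j=2a}$. Let $h^b_{2a'}=(-1)^{f(a',b)}$ for $a'\in A$, and $h^b_j=0$ for odd $j$. Put
$$u_a(j)=(1+tg_j^a)\,e^{\mathrm i\pi j/k},\qquad v_b(j)=(1+th_j^b)\,e^{\mathrm i\pi(j+1/2)/k}.$$
At $t=0$, the product $\langle u_a(j),v_b(j')\rangle$ is maximal exactly for $j'\in\{j,j-1\}$. The only permutations using such pairs throughout are the identity and the shift $j\mapsto j-1$. For small $t>0$ these two still beat all others. The score of the identity minus that of the shift is
$$\cos\frac{\pi}{2k}\,\sum_j(1+tg^a_j)\,t\,(h^b_j-h^b_{j-1})=t^2(-1)^{f(a,b)}\cos\frac{\pi}{2k}.$$
The cosine is positive, which proves the claim. $\square$

**Lemma A.2 (Nesting).** *Let $(\tau_{ab})$ be planar on $I$. Let $(\tau'_{(a,i),(b,j)})$ be planar on $I'$, with input sets $A\times I$ and $B\times I$. Then*
$$(i,i')\mapsto\big(\tau_{ab}(i),\ \tau'_{(a,i),(b,\tau_{ab}(i))}(i')\big)$$
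*is a planar family on $I\times I'$.*

*Proof.* Use the points $u_a(i)+tu'_{(a,i)}(i')$ and $v_b(j)+tv'_{(b,j)}(j')$, and fix $a,b$.

A permutation of $I\times I'$ induces a doubly stochastic matrix on $I$, which determines its score at $t=0$. By Birkhoff's theorem, the matrix of $\tau_{ab}$ is the only optimal one. So for small $t>0$ every optimal permutation has the form $(i,i')\mapsto(\tau_{ab}(i),\rho_i(i'))$, where each $\rho_i$ permutes $I'$.

For these permutations, the terms of order $0$ and $1$ in $t$ do not depend on the $\rho_i$. The coefficient of $t^2$ is
$$\sum_i\sum_{i'}\big\langle u'_{(a,i)}(i'),\,v'_{(b,\tau_{ab}(i))}(\rho_i(i'))\big\rangle,$$
which is uniquely maximized by the stated permutations. One $t$ serves all of the finitely many pairs $(a,b)$. $\square$

**Proof of Theorem 6.1.**

**Step 1: Transcripts.** Let $k=|A|\,N!$ and $T=\lceil\frac12N^2\log(2/\delta)\rceil$. A *transcript* is a sequence
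$$(\rho_1,j_1,\dots,\rho_T,j_T,s),$$
where $\rho_t$ is a transposition of $[N]$, $j_t\in\mathbb Z_{2k}$ and $s\in[N]$. Its *decks* are the permutations $g_0=\mathrm{id}$ and $g_t=g_{t-1}\rho_t^{j_t}$. Its *label* is $g_T(s)$.

Each label occurs exactly $R=(2k\binom N2)^T$ times. We may therefore identify the set of transcripts with $[N]\times[R]$ so that the label is the first coordinate.

**Step 2: The permutation $\tau_{ab}$.** The image of a transcript is $(\rho_1,j_1',\dots,\rho_T,j'_T,s)$, defined successively as follows. Let $h_t$ be the decks of the image, and put $\Delta_t=h_t^{-1}\sigma_{ab}g_t$. Set $f_t=1$ if the two points exchanged by $\rho_t$ lie in the same cycle of $\Delta_{t-1}$, and $f_t=0$ otherwise. Then set $j'_t=j_t-f_t$.

The bit $f_t$ is a function of $(a,g_{t-1})$, which has $k$ possible values, and of $(b,h_{t-1},\rho_t)$. The former is determined by $a$ and the earlier coordinates of the transcript. The latter is determined by $b$ and the earlier coordinates of its image. So each coordinate $j_t$ is transformed by a switch, and every other coordinate by the identity. Lemma A.1 and repeated use of Lemma A.2 show that $(\tau_{ab})$ is planar.

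**Step 3: The decks align.** Draw the transcript uniformly. We have $\Delta_t=\rho_t^{j'_t}\Delta_{t-1}\rho_t^{j_t}$. If $f_t=0$, this is conjugate to $\Delta_{t-1}$. If $f_t=1$, it equals $\rho_t\Delta_{t-1}$ or $\Delta_{t-1}\rho_t$, and in either case one cycle splits in two.

Let $Z_t$ be $N$ minus the number of cycles of $\Delta_t$. Since $\binom c2\ge c-1$, at least $Z_{t-1}$ transpositions act within a cycle of $\Delta_{t-1}$. Hence
$$\mathbb E Z_t\le\Big(1-\tbinom N2^{-1}\Big)\mathbb E Z_{t-1},\qquad\text{so}\qquad\mathbb EZ_T\le Ne^{-2T/N^2}.$$
The labels satisfy $h_T(s)=\sigma_{ab}(g_T(s))$ exactly when $\Delta_T$ fixes $s$. As $\Delta_T$ moves at most $2Z_T$ points, this fails with probability at most $2e^{-2T/N^2}\le\delta$. $\square$

## B Coupling Systems

We treat long texts and repeated tokens together. Let $\tilde X$ be a compact subset of a Euclidean space, let $\iota:\tilde X\to X$ be continuous, and write $\bar\mu=\iota_\#\mu$. We use the same notation on the $Y$ side.

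**Definition B.1.** A class $\mathcal K\subset\mathcal P(\tilde X)$ is *$\eta$-fine* if there are finitely many disjoint compact sets $C_j\subset\tilde X$ such that, for all $j$ and all $\mu\in\mathcal K$,
$$\operatorname{diam}\iota(C_j)\le\eta,\qquad\mu(C_j)\le\eta,\qquad\mu\Big(\bigcup_jC_j\Big)\ge1-\eta .$$

**Lemma B.2.** *Let $0<\eta<1$.*

*(a) The texts of length at least $6/\eta^2$ over a finite vocabulary form an $\eta$-fine class, with $\iota$ the identity.*

*(b) If $n\ge d/\eta$, then $\{\mu\otimes\lambda_n:\mu\in\mathcal P(X)\}$ is $\eta$-fine, with $\iota$ the projection $X\times[0,1]\to X$.*

*Proof.* (a) Let $k=\lceil2/\eta\rceil\le3/\eta$. Use the sets $\{v\}\times[j/k,(j+1-\eta/2)/k]$ for $v\in V$ and $0\le j<k$. In a text of length $n$, each has mass at most $1/k+1/n\le\eta$. The gaps have total mass at most $\eta/2+k/n\le\eta$.

(b) We use shifted grids, as in Ostrand (1965). In the copy $X\times\{l/n\}$, take the intersections of $X$ with the cubes
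$$\frac{\eta}{\sqrt d}\Big(z+\frac ln\mathbf 1+\Big[0,1-\frac1n\Big]^d\Big),\qquad z\in\mathbb Z^d.$$
Each has mass at most $1/n$. Each coordinate of a point $x$ falls in a gap for at most one $l$, so the uncovered mass is at most $d/n$. $\square$

The next lemma lets an encoder treat its text as the unit interval.

**Lemma B.3 (Slots).** *Let $\mathcal K$ be $\eta$-fine and let $x_1,\dots,x_m$ be a $\delta$-net of $X$, with $\eta\le\delta$. There are continuous functions $0=P_0\le P_1(\mu)\le\dots\le P_m=1$ on $\mathcal P(\tilde X)$, and sets $X_I(\mu)\subset\tilde X$ indexed by closed intervals $I\subset[0,1]$, such that:*

1. *For $\mu\in\mathcal K$, the measure $\sum_c(P_c-P_{c-1})\delta_{x_c}$ is within $3D\delta$ of $\bar\mu$ in $W_1$.*
2. *For $\mu\in\mathcal K$, we have $|I|-5\eta\le\mu(X_I(\mu))\le|I|$.*
3. *If $I\subset[P_{c-1},P_c]$, then $\iota(X_I(\mu))$ lies within $2\delta$ of $x_c$.*
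4. *Intervals with disjoint interiors give disjoint sets, and $\{(\mu,s,t,x):x\in X_{[s,t]}(\mu)\}$ is closed.*

*Proof.* Choose $c(j)$ so that $\iota(C_j)$ lies within $2\delta$ of $x_{c(j)}$, and order the cells so that $c(j)$ is nondecreasing. Take a continuous partition of unity with $\chi_j=1$ on $C_j$. Put
$$p_j=\int\chi_j\,d\mu,\qquad s_j=\sum_{i\le j}p_i,\qquad P_c=\sum_{c(j)\le c}p_j,$$
$$X_{[s,t]}(\mu)=\bigcup\{C_j:s+\eta\le s_j\le t-\eta\}.$$
Property 3 holds because $s_j\in[P_{c(j)-1},P_{c(j)}]$. Property 4 holds because the $s_j$ are continuous and the cells are compact and disjoint.

For $\mu\in\mathcal K$ we have $\mu(C_j)\le p_j\le2\eta$ and $\sum_j(p_j-\mu(C_j))\le\eta$. So the distance in property 1 is at most $2\delta+D\eta$. The $s_j$ increase to $1$ in steps of at most $2\eta$, so the $p_j$ selected by $I$ sum to a number between $|I|-4\eta$ and $|I|$. This gives property 2. $\square$

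**Lemma B.4 (Robust matching).** *Let $(X_i,Y_i)$ be at most $M$ pairs of Borel sets, with the $X_i$ disjoint and the $Y_i$ disjoint. Suppose that $\mu(X_i),\nu(Y_i)\le w_i$ for a probability vector $w$, and that $\mu(\bigcup X_i),\nu(\bigcup Y_i)\ge1-\kappa$. Let $\Gamma>0$, and suppose that*
$$\sum_{h=1}^k\big(\alpha(x_h,y_h)-\alpha(x_h,y_{h+1})\big)\ge\Gamma\qquad(y_{k+1}=y_1)\tag{2}$$
*for all distinct $i_1,\dots,i_k$ with $k\ge2$ and all $(x_h,y_h)\in X_{i_h}\times Y_{i_h}$. Then the Sinkhorn plan $\pi$ of $\alpha$ satisfies*
$$\sum_i\pi(X_i\times Y_i)\ge1-4M^2\kappa-M^4e^{-\Gamma/M}.$$

*Proof.* Put $\pi_{ij}=\pi(X_i\times Y_j)$ and $\zeta=e^{-\Gamma/M}$. The factors $u,v$ of the density cancel around a cycle. Exponentiating (2) and integrating therefore gives
$$\prod_h\pi_{i_hi_{h+1}}\le e^{-\Gamma}\prod_h\pi_{i_hi_h}\le\zeta^M.$$
Call an arc $i\to j$, with $i\ne j$, *heavy* if $\pi_{ij}>\zeta$. By this inequality the heavy arcs contain no directed cycle.

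The row and column sums of $(\pi_{ij})$ are bounded by $w$, and its total mass is at least $1-2\kappa$. Hence, for every set $U$ of indices, the mass of the arcs leaving $U$ exceeds that of the arcs entering $U$ by at most $2\kappa$.

Given a heavy arc $i\to j$, let $U$ consist of $i$ and all indices with a heavy path to $i$. Then $j\notin U$ and no heavy arc enters $U$. So $\pi_{ij}\le2\kappa+M^2\zeta$. This bound also holds for the other arcs, and summing over $i\neq j$ proves the lemma. $\square$

**Theorem B.5.** *For every coupling system $F$ and every $0<\delta<1$ there is $\eta>0$ with the following property. For all $\eta$-fine classes $\mathcal K\subset\mathcal P(\tilde X)$ and $\mathcal L\subset\mathcal P(\tilde Y)$, some Coupling Block $\mathcal T$ of head dimension $2$ satisfies*
$$W_1\big((\iota\times\iota)_\#\mathcal T(\mu,\nu),F(\bar\mu,\bar\nu)\big)\le10D\delta+\omega_F(4D\delta)\qquad(\mu\in\mathcal K,\ \nu\in\mathcal L).$$
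*For fixed $X,Y$ one can take $\log(1/\eta)=\delta^{-O(1)}$ as $\delta\to0$.*

*Proof.* **Step 1: Reduction to permutations.** Take $\delta$-nets $X_\delta\subset X$ and $Y_\delta\subset Y$ with at most $m=O(\delta^{-\max(d,d')})$ points each. Put
$$N=\lceil m^2/\delta\rceil,\qquad L=\lceil m/\delta\rceil,\qquad A=X_\delta^N,\qquad B=Y_\delta^N.$$
Let $\mu_a=\frac1N\sum_i\delta_{a_i}$ and $\nu_b=\frac1N\sum_i\delta_{b_i}$.

The matrix $NF(\mu_a,\nu_b)$ on $X_\delta\times Y_\delta$ has integer margins. By the integrality theorem for flows, its entries can be rounded up or down without changing the margins. The rounded matrix comes from a permutation $\sigma_{ab}$ of $[N]$, and
$$\Big\|\frac1N\sum_i\delta_{(a_i,b_{\sigma_{ab}(i)})}-F(\mu_a,\nu_b)\Big\|_{TV}\le\frac{m^2}N\le\delta.\tag{3}$$
Let $R,\tau_{ab},u_a,v_b$ be given by Theorem 6.1, with all points scaled into $[-1,1]^2$. Set
$$M=NLR,\qquad\eta=\frac{\delta}{20M^3},\qquad\Gamma=M\log\frac{M^4}\delta .$$
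Since $\log|A|\le N\log m$, this $\eta$ has the stated size.

**Step 2: Layers.** Cut $[0,1]$ into $M$ equal closed intervals $I_{ilk}$, ordered lexicographically by $(i,l,k)\in[N]\times[L]\times[R]$. Let $I_{il}=\bigcup_kI_{ilk}$. Apply Lemma B.3 with the net $X_\delta$, and write $X_{ilk}(\mu)$ for the set attached to $I_{ilk}$.

Call the *layer* $l$ *clean* for $\mu$ if every $I_{il}$, $i\in[N]$, lies in some interval $[P_{c-1}(\mu),P_c(\mu)]$. In that case define $a(\mu,l)\in A$ by letting its $i$th entry be the corresponding $x_c$. A layer that is not clean has some $P_c$ in the interior of one of its intervals. So at most $m$ layers are not clean.

Let $\mu\in\mathcal K$, let $l$ be clean and let $a=a(\mu,l)$. The midpoints of the $I_{il}$ are spaced $1/N$ apart, so $\mu_a(\{x_c\})$ is within $1/N$ of $P_c-P_{c-1}$. With property 1 this gives
$$W_1(\mu_a,\bar\mu)\le4D\delta.\tag{4}$$
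Define $Y_{ilk}(\nu)$ and $b(\nu,l)$ in the same way.

**Step 3: Queries and keys.** By property 4 and Tietze's theorem, there are continuous maps $\Lambda$ into $[1,L]$ and $U$ into $[-1,1]^2$, defined on $\mathcal P(\tilde X)\times\tilde X$, such that for $x\in X_{ilk}(\mu)$:

- $\Lambda(\mu,x)=l$;
- $U(\mu,x)=u_{a(\mu,l)}(i,k)$ if $l$ is clean for $\mu$.

Indeed, each of the two requirements prescribes constants on finitely many disjoint closed sets. For a small $t>0$, put $Q_0=(\Lambda,0)+tU$. Define $K_0$ in the same way from the $v_b$.

**Step 4: The plan follows the planar assignment.** Fix $\mu\in\mathcal K$ and $\nu\in\mathcal L$. Call a layer *good* if it is clean for both. We form pairs of sets as follows.

- In a good layer $l$, with $a=a(\mu,l)$ and $b=b(\nu,l)$, pair $X_{ilk}$ with $Y_{i'lk'}$, where $(i',k')=\tau_{ab}(i,k)$. Give each pair the weight $1/M$.
- For any other layer, form the single pair $(\bigcup_{i,k}X_{ilk},\bigcup_{i,k}Y_{ilk})$, with weight $1/L$.

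By property 2, the mass hypotheses of Lemma B.4 hold with $\kappa=5\eta M$.

Consider the sum in (2) for the affinity $\langle Q_0,K_0\rangle$, and let $l_h$ be the layers visited. If these are not all equal, the sum is
$$\tfrac12\sum_h(l_h-l_{h+1})^2+O(tLM),$$
which is at least $1/2$ once $t$ is small in terms of $L$ and $M$. If they are all equal, the layer contains at least two pairs and so is good. The terms involving $l$ then telescope. What remains is $t^2$ times the loss in score caused by altering $\tau_{ab}$ along a cycle. This is positive and takes finitely many values.

So all the sums are at least some $\gamma>0$ independent of $\mu,\nu$. By Theorem 4.1, choose encoders $Q,K$ whose affinity is uniformly within $\Gamma/(2M)$ of $(2\Gamma/\gamma)\langle Q_0,K_0\rangle$. They satisfy (2). By Lemma B.4, their Sinkhorn plan $\pi$ puts mass at least $1-2\delta$ on the pairs. The layers that are not good have total weight at most $2m/L\le2\delta$. Hence $\pi$ puts mass at least $1-4\delta$ on the pairs of good layers, and at most $1/M$ on each of them.

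**Step 5: The error.** For a good layer let
$$\pi_l=\frac1{NR}\sum_{i,k}\delta_{(a_i,b_{i'})},$$
with $a,b,i'$ as in Step 4. For the other layers let $\pi_l=F(\bar\mu,\bar\nu)$.

By property 3, the image of each pair in a good layer lies within $4\delta$ of its atom $(a_i,b_{i'})$. Thus $(\iota\times\iota)_\#\pi$ is within $4\delta+4D\delta$ of $\frac1L\sum_l\pi_l$. By Theorem 6.1, (3) and (4), every $\pi_l$ is within $2D\delta+\omega_F(4D\delta)$ of $F(\bar\mu,\bar\nu)$. Convexity of $W_1$ completes the proof. $\square$

Theorem 5.1 follows from Theorem B.5 and Lemma B.2(a). For Lipschitz $F$, take $\delta$ to be a small multiple of $\varepsilon^p$. The coupling case of Corollary 5.4 follows using Lemma B.2(b).

## C Conditional Systems

We prove the approximation on $\eta$-fine classes for sufficiently small $\eta$. By Lemma B.2, this gives Theorem 5.3 and the rest of Corollary 5.4.

**Step 1: Random labels.** Every conditional system is a uniform $W_1$-limit of Conditional Blocks of unrestricted head dimension (Fraiman, 2026, Theorem 5.2). It therefore suffices to approximate one such block, with encoders $Q,K$. Let $H=\sup|\langle Q,K\rangle|$ and fix $\delta>0$.

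Choose $z_1,\dots,z_R$ in the range of $Q$ and a continuous partition of unity $\theta_1,\dots,\theta_R$ on $\mathcal P(X)\times X$ such that
$$\theta_j(\mu,x)>0\ \Longrightarrow\ \sup|\langle Q(\mu,x)-z_j,K\rangle|\le\delta.$$
Put $\theta_0=0$. On the key side put
$$\vartheta_j(\nu,y)=e^{-\beta j^2+\langle z_j,K(\nu,y)\rangle}\quad(1\le j\le R),\qquad\vartheta_0=1-\sum_{j\ge1}\vartheta_j.$$
This is a probability vector when $\beta$ is large. Attach random labels with laws $\theta$ and $\vartheta$ to the tokens. This gives measures $\hat\mu$ on $X\times\{0,\dots,R\}$ and $\hat\nu$ on $Y\times\{0,\dots,R\}$.

**Step 2: A scalar head reads the labels.** Apply softmax to $\hat\mu,\hat\nu$ with affinity $2\beta jj'$, where $j,j'$ are the labels. Consider a query with label $j\ge1$, and divide its weights by $e^{\beta j^2}$. The keys with label $j'\ge1$ receive the measure
$$e^{-\beta(j-j')^2}e^{\langle z_{j'},K(\nu,y)\rangle}\,\nu(dy),$$
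and those with label $0$ receive mass at most $e^{-\beta}$.

After normalizing and forgetting labels, the row is within $Re^{2H-\beta}$ in total variation of the softmax row of $z_j$. That row is within $e^{2\delta}-1$ of the original one. Fix $\delta$ and then $\beta$ so that both errors are small.

**Step 3: Deterministic labels.** For the fixed affinity $2\beta jj'$, the softmax output is a continuous function of the two labelled measures. It is thus uniformly continuous when labels range over $[-1,R+1]$. By Theorem 4.1, it remains to find a continuous label $\Lambda(\mu,x)\in[0,R]$ such that the law of $(\iota(x),\Lambda(\mu,x))$ under $\mu$ is uniformly close to the randomly labelled version of $\bar\mu$, and likewise for keys.

Apply Lemma B.3 with a $\delta'$-net of size $m$. Cut $[P_{c-1},P_c]$ into consecutive intervals $I_{cj}$ of lengths $(P_c-P_{c-1})\theta_j(\bar\mu,x_c)$. Their endpoints are continuous in $\mu$. So property 4 and Tietze's theorem give a continuous $\Lambda$ equal to $j$ on $X_{I_{cj}}(\mu)$.

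By properties 2 and 3, the resulting law is within $2\delta'+5\eta m(R+1)(D+R)$ of $\sum_{c,j}|I_{cj}|\delta_{(x_c,j)}$. By property 1 and the uniform continuity of $\theta$, this last measure tends uniformly to the desired one as $\delta'\to0$. Choose $\delta'$ and then $\eta$. The same argument with $\vartheta$ gives a key label $\Lambda'$. Encoders approximating $2\beta\Lambda$ and $\Lambda'$ form the required block. $\square$

## D A Bell Inequality in Dimension One

The following lemma compares a totally positive coupling with the diagonal one.

**Lemma D.1.** *Let $\pi$ have a positive step-function density $p$ on $[0,1]^2$ whose row and column integrals all equal $1$. Suppose that*
$$p(s,t')\,p(s',t)\le p(s,t)\,p(s',t')\qquad(s\le s',\ t\le t').\tag{5}$$
*Let $f,g:[0,1]\to\{\pm1\}$ be measurable, and put $\epsilon=\pi\{(s,t):f(s)\ne g(t)\}$. Then, for $0<\theta\le1/4$,*
$$|\{z:f(z)\ne g(z)\}|\le4\epsilon/\theta+8\theta.$$

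*Proof.* Put $R(z)=\int_0^zp(z,t)\,dt$, $C(z)=\int_0^zp(s,z)\,ds$ and $w=RC+(1-R)(1-C)$.

**Step 1: Paths of length three.** We claim that
$$\int_0^{\min(s,t)}p(s,z)\,p(z,t)\,dz\le p(s,t).\tag{6}$$
After transposing $p$ if necessary, assume $0<s\le t$. For $z,t'\le s$, (5) gives $p(z,t)p(s,t')\le p(z,t')p(s,t)$. Integrating over $t'\le s$ yields $p(z,t)R(s)\le p(s,t)$. Multiplying by $p(s,z)/R(s)$ and integrating over $z\le s$ proves (6). By reflection, the same bound holds for the integral over $z\ge\max(s,t)$.

Draw $(z,s,t)$ with density $p(s,z)p(z,t)$. Both $(z,t)$ and $(s,z)$ have law $\pi$. Let $G$ be the event that $s$ and $t$ lie on the same side of $z$. Then $\mathbb P(G\mid z)=w(z)$, and the law of $(s,t)$ restricted to $G$ is at most $2\pi$.

If $f(z)\ne g(z)$, then $f(z)\ne g(t)$, or $f(s)\ne g(t)$, or $f(s)\ne g(z)$. Hence
$$\int_{\{f\ne g\}}w(z)\,dz\le\epsilon+2\epsilon+\epsilon=4\epsilon.$$
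It remains to show that $|\{w<\theta\}|\le8\theta$.

**Step 2: Where $w$ is small.** The number $w$ is a convex combination of $R$ and $1-R$, and also of $C$ and $1-C$. It is at least $9/16$ if $R,C$ are both below $\theta$ or both above $1-\theta$. So, apart from the endpoints, $\{w<\theta\}$ is covered by
$$E=\{z\in(0,1):R(z)\le\theta,\ 1-C(z)\le\theta\}$$
and the corresponding set for the transpose of $p$. It suffices to prove $|E|\le4\theta$.

**Step 3: $E$ has long gaps.** Integrating (5) shows that $\int_0^zp(s,t)\,dt$ is nonincreasing in $s$, and that $\int_z^1p(s,t)\,ds$ is nondecreasing in $t$. Since the marginals are equal, we may define
$$h(z)=\pi([z,1]\times[0,z])=\pi([0,z]\times[z,1]).$$
For $z\in E$, the first monotonicity gives $h(z)\le\theta(1-z)$.

Let $z<z'$ lie in $E$, and put $I=[z,z']$ and $\ell=z'-z$. The two monotonicity properties give
$$\pi(I\times[0,z])\le\theta\ell,\qquad\pi([z',1]\times I)\le\theta\ell.$$
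Suppose that $\ell\ge2h(z)$. Then $\pi(I\times I)\ge\ell-h(z)-\theta\ell\ge\ell/4$. Integrating (5) gives
$$\pi([z',1]\times[0,z])\;\pi(I\times I)\le\pi(I\times[0,z])\;\pi([z',1]\times I)\le\theta^2\ell^2.$$
Therefore $h(z)\le4\theta^2\ell+\theta\ell\le2\theta\ell$. We have shown that, for each $z\in E$, the set $E$ misses the interval $[z+2h(z),\,z+h(z)/(2\theta))$.

**Step 4: Covering.** Let $E'\subset E$ be compact. Going from left to right, cover it by disjoint intervals $[z,z+h(z)/(2\theta))$, each starting at the least point $z\in E'$ not yet covered. The process stops because $h$ is continuous and positive on $E'$. These intervals lie in $[0,1]$, and by Step 3 the set $E'$ fills at most a fraction $4\theta$ of each. So $|E'|\le4\theta$, and inner regularity gives $|E|\le4\theta$. $\square$

**Proof of Theorem 5.2.** Consider one block. Sort the tokens of $\mu_a^n$ by their scalar queries and assign them to consecutive intervals of length $1/n$. Let $f_a(s)$ be the sign of the token at $s$. Define $g_b$ in the same way from the keys of $\mu_b^n$. The function $f_a$ does not depend on $b$, and $g_b$ does not depend on $a$.

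In these coordinates the Sinkhorn plan has density $u(s)e^{q(s)k(t)}v(t)$ with $q,k$ nondecreasing, so it satisfies (5). Let $\epsilon_{ab}$ be the probability that it violates (1).

For each $z$, the four equations $f_a(z)=(-1)^{ab}g_b(z)$ cannot all hold, since their product reads $1=-1$. Lemma D.1 with $\theta=1/64$ therefore gives
$$1\le\sum_{a,b}\Big(256\,\epsilon_{ab}+\frac18\Big),\qquad\text{that is,}\qquad\sum_{a,b}\epsilon_{ab}\ge2^{-9}.$$
This inequality is linear, so it holds for convex combinations of blocks. Some $\epsilon_{ab}$ is at least $2^{-11}$, and the corresponding $W_1$-error is at least $2^{-10}$. $\square$

## E Pivot Blocks

We prove Theorem 5.5.

**Step 1: Limits of Pivot Blocks are local.** Draw $l\sim w$. Given $l$, draw all $\mathsf x_a\sim\pi_{\mu_a}(\cdot\mid l)$ and $\mathsf y_b\sim\pi'_{\nu_b}(\cdot\mid l)$ independently. This shows that a Pivot Block is local. Locality passes to limits because the joint laws live on a compact space.

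Under a joint law, at least one of the four instances of (1) always fails. One of them thus fails with probability at least $1/4$, which gives the error bound $1/2$.

**Step 2: A pivot for a local system.** Let $F$ be local and $\delta>0$. Take a $\delta$-net $x_1,\dots,x_m$ of $X$ and a continuous partition of unity with $\chi_c$ supported within $2\delta$ of $x_c$. Put $p_c(\mu)=\int\chi_c\,d\mu$.

Triangulate the simplex of probability measures on the net, with mesh at most $\delta$ in total variation. Call the vertices $\mu_a$. Barycentric coordinates give continuous weights $t_a(\mu)$ with
$$\sum_at_a(\mu)\,\mu_a=\sum_cp_c(\mu)\,\delta_{x_c}.$$
If $t_a(\mu)>0$, then $W_1(\mu_a,\mu)\le3D\delta$. Define $\nu_b$ and $t'_b(\nu)$ likewise.

Locality gives a finite probability space, with points $l$ and weights $w_l>0$, on which $(\mathsf x_a,\mathsf y_b)\sim F(\mu_a,\nu_b)$ for all $a,b$. Set
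$$f_0(\mu,x,l)=\sum_c\frac{\chi_c(x)}{p_c(\mu)+\delta/m}\sum_at_a(\mu)\,\mathbf 1_{\mathsf x_a(l)=x_c}.$$
The deficits $e_1(x)=1-\sum_lw_lf_0$ and $e_2(l)=1-\int f_0\,d\mu$ are positive. They have the same mean,
$$e_0=\sum_c\frac{p_c\,\delta/m}{p_c+\delta/m}\in(0,\delta].$$
So $f=f_0+e_1e_2/e_0$ is continuous and positive, and it is the density of a coupling of $\mu$ and $w$. This coupling is the Sinkhorn plan for the queries $(\log f(\mu,x,l))_l$, with the standard basis vectors as pivots. Do the same for the keys.

**Step 3: The error.** Given $l$, a token with law $f\,d\mu$ can be sampled as follows. Draw $a\sim t(\mu)$ and let $x_c=\mathsf x_a(l)$. With probability $p_c/(p_c+\delta/m)$, draw the token from $\chi_c\mu/p_c$. Otherwise draw it from $e_1\mu/e_0$. The token lies within $2\delta$ of $\mathsf x_a(l)$ except with overall probability at most $e_0\le\delta$.

The output is therefore within $4\delta+2D\delta$ of $\sum_{a,b}t_at'_bF(\mu_a,\nu_b)$. This mixture is within $\omega_F(3D\delta)$ of $F(\mu,\nu)$.

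Finally, replace the queries and keys by encoders, using Theorem 4.1. Two Sinkhorn plans with the same marginals satisfy
$$\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi)=\int(\alpha-\alpha')\,d(\pi-\pi')\le2\|\alpha-\alpha'\|_\infty.$$
By Pinsker's inequality the two plans to the pivot, and hence the output, change arbitrarily little in total variation. $\square$

## F Necessity of the Hypotheses

**Proof of Proposition 5.6(a).**

**Step 1: Many systems.** Encode a binary word of length $k\le n$ by $k$ constant blocks of $\lfloor n/k\rfloor$ tokens, padded with zeros. If two words differ at a block, transporting the tokens of that block costs at least $1/(16k^2)$.

The Gilbert–Varshamov bound gives $e^{k/8}$ words at mutual Hamming distance at least $k/4$. Taking $k$ to be a small multiple of $1/\varepsilon$, we obtain $J\ge e^{c_1/\varepsilon}$ texts $\mu_a$ at mutual $W_1$-distance at least $1200\varepsilon$.

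Any choice of values $\theta(\mu_a,\mu_b)=\pm600\varepsilon$ extends to a $1$-Lipschitz function with $|\theta|\le1$. Let $s(x)$ be the position of $x$. Then
$$F(\mu,\nu)=\Big[1+\theta(\mu,\nu)\Big(s(x)-\int s\,d\mu\Big)\Big(s(y)-\int s\,d\nu\Big)\Big]\mu\otimes\nu$$
is a coupling system with an absolute Lipschitz constant.

The variance of $s$ in a text is at least $1/16$. So the integral of the $1$-Lipschitz function $s(x)s(y)\in[0,1]$ against $F(\mu_a,\mu_b)$, known to within $2\varepsilon$, determines the sign of $\theta(\mu_a,\mu_b)$. There are $2^{J^2}$ sign patterns.

**Step 2: Few blocks.** As an $n\times n$ coupling matrix, the Sinkhorn plan $\pi$ maximizes $\Phi(P)=\langle\alpha,P\rangle-\sum P_{ij}\log P_{ij}$, and $\Phi(\pi)-\Phi(P)=\mathrm{KL}(P\|\pi)$.

Let $L=\lceil n^3\varepsilon^{-4}\rceil$, and let $\mathcal N$ be the set of coupling matrices with entries in $\frac1{nL}\mathbb Z$. Then $|\mathcal N|\le(L+1)^{n^2}$. By flow integrality, $\pi$ is a convex combination of members of $\mathcal N$ that are entrywise within $1/(nL)$ of it. One of them has $\langle\alpha,P\rangle\ge\langle\alpha,\pi\rangle$, and its entropy differs from that of $\pi$ by at most $n^2(nL)^{-1/2}\le\varepsilon^2$. By Pinsker's inequality, every maximizer of $\Phi$ over $\mathcal N$ is within $\varepsilon$ of $\pi$ in total variation.

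These maximizers, for all pairs $(a,b)$, are determined by the signs of $J^2|\mathcal N|^2$ quadratic polynomials in the $2Jnr$ coordinates of the queries and keys. A set of $m$ quadratics in $v$ variables has at most $(Cm)^v$ sign patterns (Pollack and Roy, 1993). If every system of Step 1 could be approximated, we would have
$$2^{J^2}\le(CJ^2|\mathcal N|^2)^{2Jnr}.$$
Since $n\ge1/\varepsilon$, this gives $J/\log J=O((nr)^4)$, which contradicts $nr\le e^{c/\varepsilon}$ for small $c$. $\square$

**Proof of Proposition 5.6(b).** Let $v(x)\in[-1,1]^k$ be the word of a token. Take
$$F(\mu,\nu)=\Big[1+\frac1{4k}\Big\langle v(x)-\int v\,d\mu,\ v(y)-\int v\,d\nu\Big\rangle\Big]\mu\otimes\nu.$$
Fix an arbitrarily long key text whose words are equidistributed on $\{\pm1\}^k$. Let $n\ge2k$. For a query text $\mathbf v\in[-1,1]^{kn}$, let $\mathbf q(\mathbf v)\in\mathbb R^{rn}$ list its queries by position. The map
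$$\mathbf v\mapsto\Big(\mathbf q(\mathbf v)-\mathbf q(-\mathbf v),\ \sum_iv_i\Big)\in\mathbb R^{m},\qquad m=rn+k<kn,$$
is continuous and odd.

The $m$-skeleton of the cube is $(m-1)$-connected and carries a free antipodal action. By the Borsuk–Ulam theorem for such spaces (Matoušek, 2003, Section 5.3), the map has a zero $\mathbf v$ on this skeleton. At least $kn-m\ge n/2$ coordinates of $\mathbf v$ equal $\pm1$.

The texts $\mathbf v$ and $-\mathbf v$ receive the same attention matrix. So the integrals of $\psi=\langle v(x),v(y)\rangle$ under the two outputs are opposite, and one of them is at most zero. For both texts, however,
$$\int\psi\,dF=\frac1{4kn}\sum_i|v_i|^2\ge\frac1{8k}.$$
Since $\psi$ is $\sqrt k$-Lipschitz, one of the two errors is at least $1/(8k^{3/2})$. $\square$
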